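# THE VARIANCE OF THE VAPNIK-CHERVONENKIS DISTANCE: A THRESHOLD AT DIMENSION $\sqrt n/\log n$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $V_n$ be the uniform deviation of the empirical measure of $n$ i.i.d. observations over a countable class of sets of Vapnik-Chervonenkis dimension at most $D\ge1$. The method of bounded differences gives $n\mathbb V\{V_n\}\le1/4$. We show that, as $n\to\infty$, the supremum of $n\mathbb V\{V_n\}$ over all distributions and all such classes tends to $(1-2/\pi)/4$ if and only if $D\log n/\sqrt n\to0$, and tends to $1/4$ if and only if $D\log n/\sqrt n\to\infty$. In the first case, the constant $2$ in the exponent of the lower tail bound can be raised to $2\pi/(\pi-2)$, at the price of an additive term that tends to zero. This constant is best possible when $D\to\infty$.

## 1. Introduction.

Devroye (1991) used the method of bounded differences (McDiarmid, 1989) to show that the Vapnik-Chervonenkis distance

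$$V_n=\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|$$

satisfies

$$\mathbb P\{\sqrt n\,|V_n-\mathbb EV_n|\ge t\}\le2e^{-2t^2},\qquad \mathbb V\{V_n\}\le\frac1{4n}.\tag{1}$$

Here $\mu_n$ is the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $\mu$, and $\mathcal A$ is a nonempty class of measurable sets, which we take to be countable. If the absolute value in $V_n$ is dropped, a single set of probability $1/2$ attains the variance bound. With the absolute value, the same set gives only

$$n\mathbb V\{V_n\}\to\gamma\overset{\rm def}{=}\frac14\Big(1-\frac2\pi\Big)=0.0908\ldots$$

In this paper, we determine when each of the two constants is the right one. For $n\ge2$ and $D\ge1$, let $v(n,D)$ be the supremum of $n\mathbb V\{V_n\}$ over all probability spaces and all classes that shatter no set of more than $D$ points. Put

$$\theta=\frac{D\log n}{\sqrt n}.$$

We prove that for every sequence $D=D_n$,

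$$v(n,D)\to\gamma\iff\theta\to0,\qquad\qquad v(n,D)\to\tfrac14\iff\theta\to\infty .$$

Thus the variance bound in (1) can be improved asymptotically by exactly the factor $\pi/(\pi-2)=2.75\ldots$ below dimension $\sqrt n/\log n$, and by no factor above it. The first case includes the Kolmogorov-Smirnov statistic. We obtain corresponding results for the lower tail.

Later refinements of (1) involve $\sigma^2=\sup_A\mu(A)(1-\mu(A))$. They give $n\mathbb V\{V_n\}\le\sigma^2+2\mathbb EV_n$ and related tail bounds (Bousquet, 2002; Klein and Rio, 2005; for a survey, see Boucheron, Lugosi and Massart, 2013). This gains nothing if $\mathcal A$ contains a set of probability $1/2$. The number $1-2/\pi$ is known as the asymptotic variance constant for the $L_1$ error of histograms (Beirlant, Györfi and Lugosi, 1994). We know of no earlier proof that it is extremal, or of the range in which it is.

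Section 2 proves extremality in the Gaussian case, and section 3 supplies a comparison with that case. The upper bounds are in section 4, the example is in section 5, and the conclusions are drawn in section 6. The letters $C,C_0,C_1,n_0$ denote universal constants, and $C$ may change from line to line.

## 2. Inequalities for the Brownian bridge.

The Brownian bridge of $\mu$ is the centered Gaussian process $G$ with covariance $\mu(A\cap B)-\mu(A)\mu(B)$.

THEOREM 1. *Let $\mathcal A$ be finite, and let $W=\max_{A\in\mathcal A}|G(A)|$. Then*

$$\mathbb V\{W\}\le\gamma,\qquad\mathbb P\{W-\mathbb EW\le-t\}\le e^{-t^2/(2\gamma)},\quad t>0.$$

We use three known facts. Let $Z,Z'$ be independent standard normal vectors in $R^k$, and let $Z_\rho=\rho Z+\sqrt{1-\rho^2}\,Z'$ for $0\le\rho\le1$.

(a) If $F$ is Lipschitz, then $\mathbb V\{F(Z)\}=\int_0^1\mathbb E\langle\nabla F(Z),\nabla F(Z_\rho)\rangle\,d\rho$ (Houdré, Pérez-Abreu and Surgailis, 1998).

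(b) If $u:R^k\to\{-1,1\}$ is measurable and $\mathbb Eu(Z)=0$, then $\mathbb E\{u(Z)u(Z_\rho)\}\le\frac2\pi\arcsin\rho$ (Borell, 1985).

(c) If $F$ is convex, Lipschitz and not constant, then $\mathbb P\{F(Z)-\mathbb EF(Z)\le-t\}\le e^{-t^2/(2\mathbb V\{F(Z)\})}$ for $t>0$ (Chen, 2023, sharpening Paouris and Valettas, 2018).

PROOF. Let $m_1,\dots,m_k$ be the probabilities of the atoms generated by $\mathcal A$, and let $I_A(i)$ indicate that atom $i$ lies in $A$. Then $W$ is distributed as $F(Z)$, where

$$F(z)=\max_A|L_A(z)|,\qquad L_A(z)=\sum_i\sqrt{m_i}\,\big(I_A(i)-\mu(A)\big)z_i .$$

We may assume that $F\not\equiv0$, so that $F>0$ almost everywhere. Let $A(z)$ be the first maximizer in a fixed ordering of $\mathcal A$, and set

$$u_i(z)=\operatorname{sign}\big(L_{A(z)}(z)\big)\,\big(2I_{A(z)}(i)-1\big).$$

Since $A(-z)=A(z)$, each $u_i$ is odd, and (b) applies to it.

Define the vector $\xi=(\sqrt{m_i}\,u_i/2)_i$ and the unit vector $e=(\sqrt{m_i})_i$. Almost everywhere, $\nabla F=\xi-\langle\xi,e\rangle e$. Hence

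$$\mathbb E\langle\nabla F(Z),\nabla F(Z_\rho)\rangle=\frac14\sum_im_i\,\mathbb E\{u_i(Z)u_i(Z_\rho)\}-\mathbb E\{\langle\xi(Z),e\rangle\langle\xi(Z_\rho),e\rangle\}.$$

The last expectation is nonnegative, as one sees from the Hermite expansion of $\langle\xi,e\rangle$. By (a) and (b),

$$\mathbb V\{W\}\le\frac1{2\pi}\int_0^1\arcsin\rho\,d\rho=\gamma .$$

The tail bound follows from (c). □

## 3. Comparison of expected maxima.

The coupling of Chernozhukov, Chetverikov and Kato (2014) for suprema of empirical processes has an error term of order $(D\log n)^{2/3}n^{-1/6}$, which is small only when $D\log n=o(n^{1/4})$. Sharp normal approximations over rectangles are now available (Chernozhukov, Chetverikov, Kato and Koike, 2026; see also arXiv:2612.19649). The next theorem is a close relative of those results, and we claim no novelty for the order of its bound. We need a version for expectations, with arbitrary shifts and no lower bound on the variances, so we give a direct proof.

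For $a\in R^p$, write $\max a$ for the largest coordinate, and $\operatorname{osc}a=\max a-\min a$.

THEOREM 2. *Let $Y,Y_1,Y_2,\dots$ be i.i.d. centered random vectors in $[-1,1]^p$, $p\ge2$, with covariance matrix $\Sigma$. Let $S_k=Y_1+\dots+Y_k$, and let $G_r$ be normal $(0,r\Sigma)$. Then for all $n$ and all $a\in R^p$,*

$$|\mathbb E\max(a+S_n)-\mathbb E\max(a+G_n)|\le35\log p .$$

We smooth the maximum in the customary way. Put $\ell_s(a)=s\log\sum_je^{a_j/s}$, so that $\max a\le\ell_s(a)\le\max a+s\log p$. Fix $\lambda=6$ and $\tau=24$, and define the convex function

$$U_r(c)=\mathbb E\,\ell_\tau(c+G_r).$$

Its gradient is a probability vector with positive coordinates

$$\partial_jU_r(c)=\mathbb E\exp\big\{\big(c_j+G_{r,j}-\ell_\tau(c+G_r)\big)/\tau\big\}.$$

These are log-concave in $c$, because marginals of log-concave functions are log-concave (Prékopa, 1973).

The proof uses two lemmas. In both, $r$ and $c$ are fixed, $q=\nabla U_r(c)$, $H=\nabla^2U_r(c)$, and

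$$B(v)=U_r(c+v)-U_r(c)-\langle q,v\rangle,\qquad\Lambda(w)=\lambda\log\sum_jq_je^{w_j/\lambda}-\langle q,w\rangle .$$

LEMMA 1. *Let $q'=\nabla U_r(c+v)$, $\kappa=\sum q_j\log(q_j/q_j')$ and $\kappa'=\sum q_j'\log(q_j'/q_j)$. Then*

(i) *$|\log(q_j'/q_j)|\le\operatorname{osc}v/\tau$ for all $j$, and $\kappa\le e^{\operatorname{osc}v/\tau}\kappa'$;*

(ii) *$|\langle w,q'-q-Hv\rangle|\le\kappa\operatorname{osc}w$ for all $w$;*

(iii) *$|B(v)-\frac12\langle v,Hv\rangle|\le\frac12\kappa\operatorname{osc}v$.*

PROOF. A shift by $v$ multiplies $\partial_j\ell_\tau$ by a factor between $e^{-\operatorname{osc}v/\tau}$ and $e^{\operatorname{osc}v/\tau}$, which gives the first part of (i). For the second part, write $\kappa=\sum q_jf(q_j'/q_j)$ and $\kappa'=\sum q_jg(q_j'/q_j)$, where $f(x)=x-1-\log x$ and $g(x)=x\log x-x+1$. Both functions vanish at $1$ together with their first derivatives, and $f''(x)=g''(x)/x$. This proves (i).

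Next, let $q(u)=\nabla U_r(c+uv)$ and $\kappa(u)=\sum q_j\log(q_j/q_j(u))$ for $0\le u\le1$. Then $q(u)-q-uHv=\alpha-\beta$, where

$$\alpha_j=q_j(u)-q_j-q_j\log\frac{q_j(u)}{q_j},\qquad\beta_j=u(Hv)_j-q_j\log\frac{q_j(u)}{q_j}.$$

We have $\alpha_j\ge0$ because $\log x\le x-1$, and $\beta_j\ge0$ because $\log q_j(u)$ is concave. The coordinates of $\alpha$ and those of $\beta$ both sum to $\kappa(u)$. Also, $\kappa(u)$ is convex and vanishes at $0$, so $\kappa(u)\le u\kappa$. Therefore

$$|\langle w,q(u)-q-uHv\rangle|\le u\kappa\operatorname{osc}w .$$

Take $u=1$ to get (ii). Take $w=v$ and integrate over $u$ to get (iii). □

LEMMA 2. *If $\operatorname{osc}y\le2$, then*

$$\inf_w\{B(y-w)+\Lambda(w)\}\le\tfrac12\langle y,Hy\rangle\le\sup_w\{B(y+w)-\Lambda(w)\}.$$

PROOF. In the notation of Lemma 1, the vector with coordinates $w_j=\lambda\log(q_j'/q_j)$ satisfies

$$\Lambda(w)=\lambda\kappa,\qquad\langle w,q'-q\rangle=\lambda(\kappa+\kappa').\tag{2}$$

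For the second inequality, take $v=y$ and this $w$. By convexity, $B(y+w)\ge B(y)+\langle w,q'-q\rangle$. By (2) and Lemma 1,

$$B(y+w)-\Lambda(w)\ge\tfrac12\langle y,Hy\rangle-\kappa+6\kappa'\ge\tfrac12\langle y,Hy\rangle .$$

For the first inequality, note that $B$ and $\Lambda$ are unchanged when a constant is added to all coordinates. Moreover, $B\ge0$, and $\Lambda(w)\to\infty$ as $\operatorname{osc}w\to\infty$. So the infimum is attained at some $w$. Put $v=y-w$. At the minimum, $q_j'$ is proportional to $q_je^{w_j/\lambda}$, and after adding a constant we have $w_j=\lambda\log(q_j'/q_j)$.

By (i), $\operatorname{osc}w\le\frac12\operatorname{osc}v$. Since $\operatorname{osc}v\le2+\operatorname{osc}w$, we get $\operatorname{osc}v\le4$ and $\operatorname{osc}w\le2$. As $H$ is positive semidefinite, (ii), (iii) and (2) give

$$\tfrac12\langle y,Hy\rangle\ge\tfrac12\langle v,Hv\rangle+\langle w,Hv\rangle\ge B(v)+\Lambda(w)+6\kappa'-4\kappa .$$

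Finally, $4\kappa\le4e^{1/6}\kappa'\le6\kappa'$. □

PROOF OF THEOREM 2. Define

$$U_r^+(a)=\inf_b\{U_r(a-b)+\ell_\lambda(b)\},\qquad U_r^-(a)=\sup_b\{U_r(a+b)-\ell_\lambda(b)\}.$$

Both extrema are attained. Indeed, we may assume $\max b=0$. The first expression in braces is then at least $\min a+\operatorname{osc}b$. The derivative of the second with respect to $b_j$ is at least $\partial_jU_r(a)e^{b_j/\tau}-e^{b_j/\lambda}$, which is positive for all sufficiently negative $b_j$. In each case $b$ can be confined to a compact set.

Fix a sign and an optimal $b$, and put $c=a\mp b$. Optimality gives $\nabla\ell_\lambda(b)=\nabla U_r(c)=q$, and so

$$\ell_\lambda(b+w)=\ell_\lambda(b)+\langle q,w\rangle+\Lambda(w).$$

Use $b+w$ as a candidate at the point $a+y$, and optimize over $w$. If $\operatorname{osc}y\le2$, Lemma 2 yields

$$\pm\big(U_r^\pm(a+y)-U_r^\pm(a)-\langle q,y\rangle-\tfrac12\langle y,Hy\rangle\big)\le0 .$$

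The heat equation reads $\partial_rU_r(c)=\frac12\mathbb E\langle Y,HY\rangle$. Since $\mathbb EY=0$,

$$\pm\big(\mathbb EU_r^\pm(a+Y)-U_r^\pm(a)-\partial_rU_r(c)\big)\le0.\tag{3}$$

The derivatives of $\ell_\tau$ are bounded, and hence so are $\partial_rU_r$ and $\partial_r^2U_r$. For $0<h\le\min(r,1)$, it follows that $|U_{r-h}^\pm-U_r^\pm|=O(h)$. Using the same $b$ at time $r-h$, we also get

$$\pm\big(U_{r-h}^\pm(a)-U_r^\pm(a)+h\,\partial_rU_r(c)\big)\le O(h^2).$$

Both estimates are uniform in $r$ and $a$. Together with (3), they give

$$\pm\big((1-h)U_{r-h}^\pm(a)+h\,\mathbb EU_{r-h}^\pm(a+Y)-U_r^\pm(a)\big)\le O(h^2).$$

Take $h=n/m$ for an integer $m>n$, and iterate $m$ times. If $N$ is binomial $(m,n/m)$ and independent of the $Y_i$, then as $m\to\infty$,

$$\pm\big(\mathbb EU_0^\pm(a+S_N)-U_n^\pm(a)\big)\le O(1/m).$$

For all $x$ we have $U_0^+(x)\ge\max x$ and $U_0^-(x)\le\max x+\tau\log p$. The choice $b=0$ gives

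$$U_n^+(a)\le\mathbb E\max(a+G_n)+(\tau+\lambda)\log p,\qquad U_n^-(a)\ge\mathbb E\max(a+G_n)-\lambda\log p .$$

With $\varphi(k)=\mathbb E\max(a+S_k)$, we conclude that

$$|\mathbb E\varphi(N)-\mathbb E\max(a+G_n)|\le30\log p+O(1/m).\tag{4}$$

It remains to replace $N$ by $n$. For $k\ge1$, $S_{k+1}=\mathbb E\{(1+1/k)S_k\mid S_{k+1}\}$. Jensen's inequality and the subgaussian maximal inequality give

$$0\le\varphi(k+1)-\varphi(k)\le\frac{\mathbb E\max S_k}{k}\le\sqrt{\frac{2\log p}k}\le2\sqrt{\frac{\log p}{k+1}} .$$

The outer bounds also hold for $k=0$. Summing, we obtain $|\varphi(N)-\varphi(n)|\le4\sqrt{\log p}\,|N-n|/\sqrt n$. The expectation of the right side is at most $4\sqrt{\log p}\le5\log p$. Combine this with (4) and let $m\to\infty$. □

## 4. Inequalities for the variance and the lower tail.

THEOREM 3. *Let $\mathcal A$ have dimension at most $D$, where $D\ge1$, and let $n\ge2$. Then for every $\mu$,*

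$$n\mathbb V\{V_n\}\le\gamma+C\theta\sqrt{\log(2+1/\theta)},\tag{5}$$

$$\mathbb P\{\sqrt n\,(V_n-\mathbb EV_n)\le-t\}\le\exp\Big(-\frac{2\pi t^2}{\pi-2}\Big)+C\sqrt\theta,\quad t>0.\tag{6}$$

*If $n\ge n_0$ and $D\le\sqrt n$, then also*

$$n\mathbb V\{V_n\}\le\tfrac14-e^{-C(1+\theta^2)}.\tag{7}$$

Write $M=\sqrt n\,V_n$. We first pass to a finite class by a standard argument.

LEMMA 3. *There is a finite class $\mathcal A'\subseteq\mathcal A$ with $\log(2|\mathcal A'|+1)\le CD\log n$ for which $M'=\sqrt n\max_{A\in\mathcal A'}|\mu_n(A)-\mu(A)|$ satisfies $\mathbb E|M-M'|\le C\theta$. This holds when the sample is drawn from any probability measure $\nu\le2\mu$, with $M$ and $M'$ still centered at $\mu$.*

PROOF. By Haussler (1995), a subclass whose members are more than $\epsilon$ apart in the distance $\mu(A\triangle B)$ has at most $e(D+1)(2e/\epsilon)^D$ members. Let $\mathcal A'$ be a maximal such subclass for $\epsilon=1/n$. Assign to each $A$ a set $A'\in\mathcal A'$ with $\mu(A\triangle A')\le1/n$, and put $T=\sup_An\mu_n(A\triangle A')$. Then $0\le M-M'\le(T+1)/\sqrt n$.

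By Sauer's lemma, the sets $A\triangle A'$ have at most $(n+1)^{2D}$ traces on the sample. Each trace contains at most $T$ observations. Symmetrization and the maximal inequality for sums of random signs give

$$\mathbb ET\le2+2\,\mathbb E\sqrt{4TD\log(n+1)}\le2+4\sqrt{D\log(n+1)\,\mathbb ET}.$$

Thus $\mathbb ET\le CD\log n$. □

PROOF OF THEOREM 3. Let $W=\max_{A\in\mathcal A'}|G(A)|$. Apply Theorem 2 to the coordinates $\pm(I_A(X_i)-\mu(A))$, $A\in\mathcal A'$, each with shift $-x\sqrt n$, and one further coordinate that is zero and has shift zero. With Lemma 3, this gives

$$|\mathbb E(M-x)_+-\mathbb E(W-x)_+|\le\epsilon\overset{\rm def}{=}C_0\theta\quad\text{for all }x.\tag{8}$$

The case $x=0$ shows that $|\mathbb EM-\mathbb EW|\le\epsilon$.

*Proof of (5).* Put $Q_M(x)=\mathbb E(M-x)_+-(\mathbb EM-x)_+$, and define $Q_W$ likewise. These functions are nonnegative, and their integrals are half the respective variances. By (8), $Q_M\le Q_W+2\epsilon$. By (1), for $L>0$,

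$$2\int_{|x-\mathbb EM|>L}Q_M(x)\,dx=\mathbb E(|M-\mathbb EM|-L)_+^2\le\int_L^\infty4se^{-2s^2}ds=e^{-2L^2}.$$

Hence $\mathbb V\{M\}\le\mathbb V\{W\}+8L\epsilon+e^{-2L^2}$. Now use Theorem 1 and take $L^2=\log(2+1/\theta)$.

*Proof of (6).* For $\eta>0$, the function $u\mapsto1-\big((u-x)_+-(u-x-\eta)_+\big)/\eta$ lies between the indicators of $u\le x$ and of $u\le x+\eta$. By (8),

$$\mathbb P\{M\le x\}\le\mathbb P\{W\le x+\eta\}+2\epsilon/\eta .$$

Take $x=\mathbb EM-t$ and $\eta=\sqrt\epsilon$. By Theorem 1, the right side is at most

$$\exp\big(-(t-\epsilon-\sqrt\epsilon)_+^2/(2\gamma)\big)+2\sqrt\epsilon .$$

We may assume $\epsilon\le1$. Since $t\mapsto e^{-t_+^2/(2\gamma)}$ is Lipschitz and $1/(2\gamma)=2\pi/(\pi-2)$, (6) follows.

*Proof of (7).* A variance close to $1/4$ forces $M$ to be almost a sum of independent terms. Its mean then responds linearly to a tilt of $\mu$, whereas the Gaussian response is an even function of the tilt. We now quantify this.

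Put $\delta=\frac14-\mathbb V\{M\}$. Let $M-\mathbb EM=\sum_{k\ge1}M_k$ be the orthogonal Hoeffding decomposition, in which $M_k$ collects the terms of order $k$ (see Efron and Stein, 1981). One observation changes $M$ by at most $1/\sqrt n$, so

$$\sum_kk\,\mathbb EM_k^2=\sum_i\mathbb E\,\mathbb V\{M\mid X_j,\ j\ne i\}\le\tfrac14 .$$

We have $M_1=n^{-1/2}\sum_ig(X_i)$, where $g(x)=\sqrt n\,(\mathbb E\{M\mid X_1=x\}-\mathbb EM)$ has mean zero and $|g|\le1$. With $R=\sum_{k\ge2}M_k$, it follows that

$$\mathbb ER^2\le\delta,\qquad\tfrac14-2\delta\le\int g^2d\mu\le\tfrac14 .$$

For $|s|\le\sqrt n$, let $\nu_s$ have density $1+sg/\sqrt n$ with respect to $\mu$, and write $\mathbb E_s$ for sampling from $\nu_s$. Then $\mathbb E_sM_1=s\int g^2d\mu$. The likelihood ratio of the sample has second moment at most $e^{s^2/4}$, so $|\mathbb E_sR|\le\sqrt\delta\,e^{s^2/8}$ by the Cauchy-Schwarz inequality. Thus, for $s>0$,

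$$\mathbb E_sM-\mathbb E_{-s}M\ge2s\big(\tfrac14-2\delta\big)-2\sqrt\delta\,e^{s^2/8}.\tag{9}$$

For an upper bound, let $b(A)=\int_Ag\,d\mu$, so that $\sqrt n\,(\nu_s-\mu)(A)=sb(A)$. Let $G^s$ be the Brownian bridge of $\nu_s$. By Lemma 3 and Theorem 2,

$$\Big|\mathbb E_sM-\mathbb E\max_{\mathcal A'}|G^s+sb|\Big|\le C\theta .$$

Put $\eta=|s|/\sqrt n$. The variance of a function $f$ under $\nu_s$ is $\min_c\int(f-c)^2d\nu_s$. Therefore the covariance matrix of $G^s$ lies between $1-\eta$ and $1+\eta$ times that of $G$, in the positive semidefinite order. Adding an independent centered Gaussian vector cannot decrease the mean of a convex function. So $\mathbb E\max|G^s+sb|$ lies between the two numbers $\mathbb E\max|\sqrt{1\pm\eta}\,G+sb|$, and it differs from $\mathbb E\max|G+sb|$ by at most

$$\eta\,\mathbb EW\le C|s|\sqrt{D\log n/n}\le|s|/16 .$$

Here we used $D\le\sqrt n$ and $n\ge n_0$. As $G$ is symmetric, $\mathbb E\max|G+sb|$ is even in $s$. Hence

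$$\mathbb E_sM-\mathbb E_{-s}M\le C_1\theta+s/8.\tag{10}$$

Take $s=8+4C_1\theta$, which is at most $\sqrt n$ for $n\ge n_0$ because $\theta\le\log n$. If $\delta\le1/32$, then (9) and (10) give

$$2\sqrt\delta\,e^{s^2/8}\ge s/4-C_1\theta=2,$$

so $\delta\ge e^{-s^2/4}$. If $\delta>1/32$, the same conclusion holds because $s\ge8$. □

## 5. A lower bound for the variance.

To make the variance large, we arrange for the positive deviation to exceed the negative one, so that the absolute value no longer acts. Points of probability about $\log n/n$ do this, because their counts can exceed their means by more than they can fall short.

Let $Z$ be a standard normal random variable, and put $\psi(u)=\mathbb V\{|Z+u|\}$ for $u\ge0$. Then $\psi(0)=4\gamma$, and $\psi(u)\to1$ as $u\to\infty$. Moreover, $\psi$ is strictly increasing. Indeed, with $X=Z+u$, we have $\psi'(u)=2\operatorname{Cov}(|X|,\operatorname{sign}X)$. This is positive for $u>0$, since the conditional densities of $|X|$ given $X>0$ and given $X<0$ have a ratio proportional to $e^{2ux}$.

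THEOREM 4. *As $n\to\infty$, uniformly over $1\le D\le\sqrt n$,*

$$v(n,D)\ge\tfrac14\,\psi(\theta/11)-o(1).$$

PROOF. Let $n$ be large, $m=\lfloor(\log n)/10\rfloor$ and $K=\lfloor n^{0.9}\rfloor$. Give the point $0$ probability $1/2$, give each of the points $1,\dots,K$ probability $m/n$, and put the remaining mass at $-1$. The class

$$\mathcal A=\big\{\{0\}\cup J:\ J\subseteq\{1,\dots,K\},\ |J|\le D\big\}$$

has dimension $D$. Let $N_j$ be the number of observations equal to $j$, and set $T^\pm=\max_J\big(\pm\sum_{j\in J}(N_j-m)\big)$. Then

$$nV_n=\max\big(N_0-n/2+T^+,\ n/2-N_0+T^-\big).\tag{11}$$

We first compare the means of $T^+$ and $T^-$. Clearly $T^-\le Dm$. By Stirling's formula, for large $n$,

$$\mathbb P\{N_1=3m\}=(1+o(1))\frac{e^{-(3\log3-2)m}}{\sqrt{6\pi m}}\ge n^{-0.2}.$$

So the number of $j\in\{1,\dots,K\}$ with $N_j\ge3m$ has mean at least $n^{0.7}/2$. One observation changes this number by at most one. By McDiarmid's inequality, it exceeds $\sqrt n$ with probability tending to one, and on that event $T^+\ge2Dm$. Therefore, for large $n$,

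$$u\overset{\rm def}{=}\frac{\mathbb ET^+-\mathbb ET^-}{\sqrt n}\ge\frac{(1-o(1))Dm}{\sqrt n}\ge\frac\theta{11}.$$

Next, we show that $T^\pm$ fluctuate little. Replacing $X_i$ by an independent copy changes $T^\pm$ by at most one. There is no change unless one of the two values lies in $\{1,\dots,K\}$, an event of probability at most $2Km/n$. By the inequality of Steele (1986), a variance is at most half the sum of these mean squared changes. Hence $\mathbb V\{T^\pm\}\le Km=o(n)$.

We may thus replace $T^\pm$ by their means in (11), with an error that is $o(\sqrt n)$ in $L_2$. Writing $\zeta_n=(2N_0-n)/\sqrt n$, we get

$$M=\frac{\mathbb ET^++\mathbb ET^-}{2\sqrt n}+\frac12|\zeta_n+u|+o(1)\quad\text{in }L_2 .$$

Since $\zeta_n$ has variance one and is asymptotically standard normal, it can be coupled with $Z$ so that $\mathbb E(\zeta_n-Z)^2\to0$. Therefore, uniformly in $D$,

$$M-\mathbb EM=\tfrac12\big(|Z+u|-\mathbb E|Z+u|\big)+o(1)\quad\text{in }L_2.\tag{12}$$

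So $\mathbb V\{M\}=\psi(u)/4+o(1)$, and the theorem follows because $\psi$ is increasing. □

## 6. Applications.

**6.1. The threshold.** We can now prove the statement made in the introduction.

THEOREM 5. *Let $D_n\ge1$ be any sequence of integers, and let $\theta_n=D_n\log n/\sqrt n$. Then $v(n,D_n)\to\gamma$ if and only if $\theta_n\to0$, and $v(n,D_n)\to1/4$ if and only if $\theta_n\to\infty$.*

PROOF. Since $v(n,D)$ is nondecreasing in $D$, we may apply Theorem 4 with $\min(D_n,\lfloor\sqrt n\rfloor)$ in place of $D_n$. It shows that $\liminf v(n,D_n)\ge\gamma$ always, with strict inequality along any subsequence on which $\theta_n$ is bounded away from zero. Together with (5), this proves the first equivalence.

If $\theta_n\to\infty$, then Theorem 4 and (1) give $v(n,D_n)\to1/4$. Along a subsequence on which $\theta_n$ is bounded, we eventually have $D_n\le\sqrt n$, and (7) keeps $v(n,D_n)$ away from $1/4$. □

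REMARK 1. If $\theta_n$ has a positive finite limit, all limit points of $v(n,D_n)$ lie strictly between $\gamma$ and $1/4$. We have not determined them.

**6.2. The Kolmogorov-Smirnov statistic.** The half-lines have dimension one, and it suffices to use those with rational endpoints. By (5), for every distribution function $F$ and every $n\ge2$,

$$\mathbb V\Big\{\sup_x|F_n(x)-F(x)|\Big\}\le\frac{1-2/\pi}{4n}+C\Big(\frac{\log n}n\Big)^{3/2}.$$

The Bernoulli $(1/2)$ distribution shows that the leading constant cannot be lowered. It also shows that some remainder term is needed, since it gives variance $1/(8n)$ when $n=2$. Lower orthants in $R^d$ have dimension $d$, so the same leading constant is sharp for the multivariate statistic whenever $d=o(\sqrt n/\log n)$.

**6.3. The lower tail.** Fix $t>0$, and let $p_n(t)$ be the supremum of $\mathbb P\{M-\mathbb EM\le-t\}$ over all distributions and all classes of dimension at most $D_n$. Let $\Phi$ be the standard normal distribution function, and recall that $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$.

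If $\theta_n\to\infty$, then (12) gives $\liminf p_n(t)\ge\Phi(-2t)$. Above the threshold, therefore, the constant $2$ in the exponent of (1) cannot be increased, even for the lower tail alone.

If $\theta_n\to0$, then (6) gives $\limsup p_n(t)\le e^{-2\pi t^2/(\pi-2)}$. This constant is optimal provided that $D_n\to\infty$. To see this, arrange $2k$ equiprobable points in $k$ pairs, and let $\mathcal A$ consist of the sets that contain exactly one point of each pair. This class has dimension $k$. If $N_j$ and $N_j'$ are the counts in the $j$-th pair, then

$$nV_n=\tfrac12\sum_{j=1}^k|N_j-N_j'| .$$

For fixed $k$, $M$ has bounded second moment and converges in distribution to $(2\sqrt k)^{-1}\sum_j|Z_j|$, where the $Z_j$ are independent standard normal variables. As $k\to\infty$, this limit, once centered, tends to the normal $(0,\gamma)$ law. Hence $\liminf p_n(t)\ge\Phi(-t/\sqrt\gamma)$.

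REMARK 2. The exponent for the upper tail cannot be improved in any dimension. For a single set of probability $1/2$, $M$ converges in distribution to $|Z|/2$, and $\log\mathbb P\{|Z|/2-\mathbb E|Z|/2\ge t\}\sim-2t^2$ as $t\to\infty$.
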